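# Maximum-Entropy Sortition at the Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-entropy sortition selects a citizens' assembly as randomly as its quotas and prescribed selection probabilities allow. The weights defining this lottery have to be fitted from sampled panels. De Azevedo and Gölz do so with mean squared error $O(1/\sqrt T)$ after $T$ iterations, for targets in the relative interior of the feasible set.

We determine the optimal rate, including its leading constant. For a pool of size $n$ and panels of size $k\le n/2$, our algorithm draws $T$ panels and has mean squared error at most $(1+o(1))\,k(1-k/n)/T$ as soon as $T\gg n\log^4T$. The bound is uniform over all instances and targets. Targets may lie on the boundary, and infeasible targets are replaced by their projections. We prove a matching lower bound for algorithms that access the instance by sampling.

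## 1 Introduction

The members of a citizens' assembly are drawn by lot from a pool of volunteers, subject to demographic quotas. Flanigan et al. [5] showed how to make the volunteers' selection probabilities as equal as the quotas permit. Many lotteries share these probabilities, and de Azevedo and Gölz [3] propose to use the one with the largest entropy.

Their algorithm FairMaxEntropy gives each pool member a weight, and draws a panel with probability proportional to the product of its members' weights. It tunes the weights by stochastic gradient descent, estimating selection probabilities from sampled panels. Their convergence theorem says that, for a target $\pi$ in the relative interior of the feasible set, the lottery $\lambda$ obtained after $T$ iterations satisfies
$$\mathbb E\|\pi_\lambda-\pi\|^2=O(1/\sqrt T).$$
Their proof gives a hidden factor of order $k^{5/2}\log(n)/\eta$, where $\eta$ is the distance from $\pi$ to the boundary. For other targets, they obtain no rate.

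This leaves a basic question: *How many panels must be sampled to meet prescribed selection probabilities?* A satisfactory answer should have three properties:

- It should cover **every target**. Optimally fair probabilities can lie on the boundary, and perfectly equal probabilities are often infeasible.
- It should be **uniform over instances**, since organizers do not know $\eta$ or the conditioning of their problem.
- It should be **tight**, so that we know whether a better fitting method could save samples.

### 1.1 Our Techniques and Results

Let $\bar\pi$ be the feasible vector closest to the target. Our algorithm, AnchoredMaxEntropy, draws at most $T$ panels. Like FairMaxEntropy, it returns a lottery that has maximum entropy given its own selection probabilities. For $T\ge Cn\log^4T$, we prove (Theorem 4.2) that
$$\mathbb E\|\pi_\lambda-\bar\pi\|^2\;\le\;\frac1T\sum_{i=1}^n\bar\pi_i(1-\bar\pi_i)\;+\;\frac{Ck}{T}\left(\frac{n\log^4T}{T}\right)^{1/6},$$
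where $C$ is an absolute constant. The first term is exactly the error of *measuring* the selection probabilities of the ideal lottery from $T$ of its panels. To first order, fitting the lottery thus costs no more than measuring it. Theorem 5.1 shows that the worst-case value $k(1-k/n)/T$ of this term cannot be improved.

Our main tool is an unbiased estimator for the *difference* between the selection probabilities of two weighted lotteries. It uses one panel from each, needs no normalizing constants, and has small variance whenever the lotteries are close in Hellinger distance.

We first find a rough solution, the *anchor*, and spend almost all samples on measuring its selection probabilities once. We then correct the weights using only differences from the anchor. Their variance is small enough to absorb the logarithmic losses of the optimization. The error of the one measurement reaches the final lottery through a nonexpansive map, which preserves the leading constant.

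For budgets that may be smaller than the pool, we also give a purely first-order variant. Its error is $O(k\log^3(k\log(nT))/T)$ for $T\ge Ck\log n\log^4T$ (Theorem 4.3).

### 1.2 Related Work

The error in the selection probabilities is the gradient of a convex dual objective, so general methods for making gradients small apply. The best guarantee of this kind that we know is that of Foster et al. [6], who build on Allen-Zhu's recursive regularization [2]. For interior targets and $T\ge k\log n$, it gives $(\mathbb E\|\pi_\lambda-\pi\|)^2=O(k\log^3T/T)$. They also prove that a logarithmic factor is unavoidable for general smooth convex objectives. Our bound has no such factor, and so must use the structure of the problem. De Azevedo and Gölz regard the rate $1/\sqrt T$ as optimal because of the lower bound in [1], but that bound concerns objective values of general convex functions.

For one fixed interior target, averaged stochastic approximation attains our leading term as $T\to\infty$ [17]. Non-asymptotic results of this type, such as [7], depend on a condition number at the dual optimum. This number is unbounded over targets, and on the boundary there is no dual optimum.

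With exact gradients, Hirai and Sakabe [11] prove convergence to the projection of an infeasible target, and Sakabe [18] recently gave rates. Singh and Vishnoi [19] and Straszak and Vishnoi [20] compute maximum-entropy distributions from counting oracles. Exact counts are unavailable when some quotas are enforced by rejection sampling, as in [3].

On a technical level, we borrow several ideas. Anchoring is the idea behind SVRG [12, 7], and our correction step uses recursive regularization [2]. Our estimator averages over the swap move of replica exchange [8, 15] under Barker's acceptance rule [4]. To find the anchor, we adapt the log-concave density method of Paes Leme, Podimata, and Schneider [16] to a different update rule. The lower bound uses the van Trees inequality [10].

## 2 Preliminaries

**Sortition.** There are $n\ge2$ pool members. We identify panels with their indicator vectors, so the quotas define a nonempty set $\mathcal P\subseteq\{0,1\}^n$ of vectors with $k$ ones. The feasible selection probabilities form the polytope $\mathcal M=\operatorname{conv}\mathcal P$. A *target* is any $\pi\in\mathbb R^n$, and $\bar\pi$ is its Euclidean projection onto $\mathcal M$.

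For log-weights $\theta\in\mathbb R^n$, let
$$\Lambda(\theta)=\log\sum_{x\in\mathcal P}e^{\langle\theta,x\rangle},\qquad \lambda_\theta(x)=e^{\langle\theta,x\rangle-\Lambda(\theta)},\qquad \pi_\theta=\mathbb E_{x\sim\lambda_\theta}[x]=\nabla\Lambda(\theta).$$
The distribution $\lambda_\theta$ maximizes $H(\lambda)+\langle\theta,\pi_\lambda\rangle$, where $H$ is entropy and $\pi_\lambda$ is the mean of $\lambda$. Hence, it has maximum entropy among all distributions with selection probabilities $\pi_\theta$.

As in [3], we treat the *sampler*, which returns an independent panel $x\sim\lambda_\theta$ on input $\theta$, as an oracle. We count individual panels. Every iteration of FairMaxEntropy draws at least one.

For $p\in\mathcal M$, set
$$V(p)=\sum_i p_i(1-p_i)=k-\|p\|^2\le k(1-k/n).$$
The average of $\ell$ independent panels with mean $p$ has mean squared error $V(p)/\ell$. All vector norms are Euclidean. We write $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$ and $L=\log T$, where $T\ge2$.

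**Convex analysis.** The Hessian of $\Lambda$ is a covariance matrix with trace at most $k$, so $\Lambda$ is convex and $k$-smooth. In particular, $\|\pi_\theta-\pi_{\theta'}\|^2\le2k\,\mathrm{KL}(\lambda_\theta\|\lambda_{\theta'})$. Let
$$D(\theta,\theta')=\langle\theta-\theta',\pi_\theta-\pi_{\theta'}\rangle,\qquad h(\theta,\theta')=\big\|\sqrt{\lambda_\theta}-\sqrt{\lambda_{\theta'}}\big\|.$$
The squared Hellinger distance $h^2$ is at most each of the two KL divergences, and these sum to $D$. Thus, $h^2\le D/2$.

For $q\in\mathbb R^n$ and $\gamma>0$, the *regularized dual* is
$$F_{q,\gamma}(\theta)=\Lambda(\theta)-\langle\theta,q\rangle+\tfrac\gamma2\|\theta\|^2.$$
Its minimizer $z=z(q,\gamma)$ is the unique solution of $\pi_z+\gamma z=q$, and
$$F_{q,\gamma}(\theta)-F_{q,\gamma}(z)=\mathrm{KL}(\lambda_z\|\lambda_\theta)+\tfrac\gamma2\|\theta-z\|^2.\tag{1}$$

**Lemma 2.1.** *Let $z=z(q,\gamma)$.*

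*(a) If $z'=z(q',\gamma)$, then $\|\pi_z-\pi_{z'}\|\le\|q-q'\|$ and $\gamma\|z-z'\|^2+h(z,z')^2\le\|q-q'\|^2/\gamma$.*

*(b) If $z'=z(q+\gamma w,2\gamma)$ and $b=\gamma\|w-z\|$, then $\|\pi_z-\pi_{z'}\|\le b$ and $2\gamma\|z-z'\|^2+h(z,z')^2\le b^2/(2\gamma)$.*

*(c) If $q=\pi$, then $\|\pi_z-\bar\pi\|^2\le\gamma\log|\mathcal P|$.*

*Proof.* For (a), subtract the two optimality conditions and square:
$$\|q-q'\|^2=\|\pi_z-\pi_{z'}\|^2+2\gamma D(z,z')+\gamma^2\|z-z'\|^2.$$
Part (b) follows from (a), because $z=z(q+\gamma z,2\gamma)$. For (c), the maximizing property of $\lambda_z$ gives $\langle z,\bar\pi-\pi_z\rangle\le\log|\mathcal P|$. The projection satisfies $\langle\pi-\bar\pi,\bar\pi-\pi_z\rangle\ge0$. Therefore,
$$\|\bar\pi-\pi_z\|^2\le\langle\pi-\pi_z,\bar\pi-\pi_z\rangle=\gamma\langle z,\bar\pi-\pi_z\rangle\le\gamma\log|\mathcal P|.\qquad\square$$

## 3 Refine: Correcting Selection Probabilities around an Anchor

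In this section, we are given an anchor $\hat\theta$ that nearly minimizes a regularized dual. We show how to match the selection probabilities of the exact minimizer, at essentially the price of one measurement at the anchor.

### 3.1 Estimating Differences by Swapping Panels

Subtracting a panel of $\lambda_{\theta'}$ from a panel of $\lambda_\theta$ estimates $\pi_\theta-\pi_{\theta'}$, but the variance can be of order $k$ even when $\theta=\theta'$. We therefore discount the difference according to how easily the two panels could have been swapped.

**Lemma 3.1.** *Draw $x\sim\lambda_\theta$ and $x'\sim\lambda_{\theta'}$ independently, and let*
$$X(\theta,\theta')=\tanh\!\big(\tfrac12\langle\theta-\theta',x-x'\rangle\big)\,(x-x').$$
*Then, $\mathbb EX=\pi_\theta-\pi_{\theta'}$ and $\mathbb E\|X\|^2\le4k\,h(\theta,\theta')^2$.*

*Proof.* Let $P(x,x')=\lambda_\theta(x)\lambda_{\theta'}(x')$ and $P'(x,x')=P(x',x)$. The normalizing constants cancel in $P/P'=e^{\langle\theta-\theta',x-x'\rangle}$, so the hyperbolic tangent equals $(P-P')/(P+P')$.

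Swapping $x$ and $x'$ leaves $X$ unchanged. We may thus take expectations under $(P+P')/2$, which gives
$$\mathbb EX=\tfrac12\sum_{x,x'}(P-P')(x-x')=\pi_\theta-\pi_{\theta'}.$$
Since $\|x-x'\|^2\le2k$, we also have
$$\mathbb E\|X\|^2\le k\sum_{x,x'}\frac{(P-P')^2}{P+P'}\le2k\sum_{x,x'}\big(\sqrt P-\sqrt{P'}\big)^2=4k(1-B^2),$$
where $B=\sum_x\sqrt{\lambda_\theta(x)\lambda_{\theta'}(x)}$. Finally, $1-B^2\le2(1-B)=h(\theta,\theta')^2$. $\square$

### 3.2 Correcting the Weights

Refine takes an anchor $\hat\theta$, a vector $q$, a number $\gamma\in(0,k]$, and positive integers $\ell,m$. Set $J=\lceil\log_2(k/\gamma)\rceil$, $\gamma_j=2^j\gamma$, and $q_0=q$.

1. Let $\hat\pi$ be the average of $\ell$ panels from $\lambda_{\hat\theta}$.
2. For each level $j=0,\dots,J$, start from $\theta=\hat\theta$. For $t=0,\dots,m-1$, update
$$\theta\leftarrow\theta-\frac{2}{\gamma_jt+14k}\big(\hat\pi+X(\theta,\hat\theta)+\gamma_j\theta-q_j\big),$$
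using two fresh panels each time. Call the result $w_j$, and set $q_{j+1}=q_j+\gamma_jw_j$.
3. Return $w_J$.

This procedure draws $\ell+2m(J+1)$ panels.

**Proposition 3.2.** *Let $z=z(q,\gamma)$ and $\delta=F_{q,\gamma}(\hat\theta)-F_{q,\gamma}(z)$. If $\gamma m\ge49k$, then*
$$\operatorname{rms}(\pi_{w_J}-\pi_z)\le\sqrt{\frac{V(\pi_{\hat\theta})}{\ell}}+48(J+1)\sqrt{\frac km}\left(\sqrt{2\delta}+\sqrt{\frac{k}{\gamma\ell}}\right).$$

*Proof.* Let $\xi=\hat\pi-\pi_{\hat\theta}$, so that $\mathbb E\|\xi\|^2=V(\pi_{\hat\theta})/\ell\le k/\ell$. Conditionally on $\xi$, level $j$ is stochastic gradient descent on $F_{q_j-\xi,\gamma_j}$, and its gradients are unbiased by Lemma 3.1. Define
$$z_j=z(q_j-\xi,\gamma_j),\qquad b_j=\gamma_j\|w_j-z_j\|.$$

By Lemma 2.1(a), $\|\pi_{z_0}-\pi_z\|\le\|\xi\|$. By Lemma 2.1(b), $\|\pi_{z_{j+1}}-\pi_{z_j}\|\le b_j$. Smoothness and $\gamma_J\ge k$ give $\|\pi_{w_J}-\pi_{z_J}\|\le b_J$. Hence,
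$$\|\pi_{w_J}-\pi_z\|\le\|\xi\|+\sum_{j=0}^Jb_j.\tag{2}$$
To bound the $b_j$, we use the metric $\rho(\theta,\theta')=(\gamma\|\theta-\theta'\|^2+h(\theta,\theta')^2)^{1/2}$, and write $\rho_j=\rho(z_j,\hat\theta)$.

**Analyzing one level.** Condition on everything before level $j$, and abbreviate $h_j=h(z_j,\hat\theta)$. At an iterate $\theta$, let $e=\theta-z_j$, and let $g=\pi_\theta-\pi_{z_j}+\gamma_je$ be the exact gradient. Then,
$$\langle e,g\rangle=D(\theta,z_j)+\gamma_j\|e\|^2.$$
Since $\gamma_j\le2k$, the objective is convex and $3k$-smooth, so $\|g\|^2\le3k\langle e,g\rangle$. By Lemma 3.1 and the triangle inequality for $h$, the variance of the stochastic gradient is at most
$$8k\,h(\theta,z_j)^2+8kh_j^2\le4kD(\theta,z_j)+8kh_j^2.$$
Its second moment is thus at most $7k\langle e,g\rangle+8kh_j^2$.

Put $u=t+14k/\gamma_j\ge7$. The step size is $2/(\gamma_ju)\le1/(7k)$. Expanding the square, we find that the values $a_t=\mathbb E\|e\|^2$ after $t$ steps satisfy
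$$a_{t+1}\le\Big(1-\frac2u\Big)a_t+\frac{32kh_j^2}{\gamma_j^2u^2}.$$
Multiplying by $u(u-1)$ and telescoping gives $m^2a_m\le(14k/\gamma_j)^2a_0+32mkh_j^2/\gamma_j^2$. Because $a_0=\|\hat\theta-z_j\|^2$ and $\gamma m\ge49k$, it follows that
$$\gamma_j^2a_m\le\frac km\big(4\gamma a_0+32h_j^2\big)\le\frac{36k}{m}\rho_j^2.$$
Removing the conditioning, we obtain
$$\operatorname{rms}(b_j)\le6\sqrt{k/m}\,\operatorname{rms}(\rho_j).\tag{3}$$

**Staying near the anchor.** Lemma 2.1(b) gives $\rho_{j+1}\le\rho_j+b_j/\sqrt{\gamma_{j+1}}$. By (3),
$$\operatorname{rms}(\rho_{j+1})\le\big(1+\tfrac67\,2^{-(j+1)/2}\big)\operatorname{rms}(\rho_j).$$
The product of these factors is at most $\exp\big(\tfrac67(\sqrt2+1)\big)<8$. Moreover, (1) and Lemma 2.1(a) give
$$\rho_0\le\rho(\hat\theta,z)+\rho(z,z_0)\le\sqrt{2\delta}+\|\xi\|/\sqrt\gamma.$$
Thus, $\operatorname{rms}(\rho_j)\le8\big(\sqrt{2\delta}+\sqrt{k/(\gamma\ell)}\big)$ for every $j$. Substituting into (3) and (2) proves the claim. $\square$

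## 4 AnchoredMaxEntropy: Meeting Arbitrary Targets at the Optimal Rate

For the second term in Proposition 3.2 to be negligible, it suffices that the anchor's dual gap is a small inverse power of $\log T$. We now show that nearly linearly many samples provide such an anchor.

**Finding an anchor.** Let $\beta=T^{-3}$, $\theta^\circ=z(\pi,\beta)$, and
$$\Delta(\theta)=F_{\pi,\beta}(\theta)-F_{\pi,\beta}(\theta^\circ).$$
This tiny regularizer ensures that a minimizer exists for every target. We approach it with a center-of-gravity method that reweights candidate solutions instead of discarding them. The procedure and its analysis are in Appendix A.

**Proposition 4.1.** *There is an absolute constant $C_1$ such that, for every integer $r$ with $C_1nL\le r\le T/4$, one can draw $2r$ panels and find $\hat\theta$ satisfying $\Delta(\hat\theta)\le C_1nL/r$ with probability at least $1-3T^{-3}$.*

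**Selection algorithm.** Set
$$\tau=\Big(\frac{nL^4}{T}\Big)^{1/6},\qquad\gamma=\frac{kL^3}{\tau^3T}=\frac{kL}{\sqrt{nT}},\qquad J=\lceil\log_2(k/\gamma)\rceil.$$
AnchoredMaxEntropy finds an anchor $\hat\theta$ with $r=\lfloor\tau T/2\rfloor$. It then runs Refine with this $\gamma$ and
$$q=\pi+(\gamma-\beta)\hat\theta,\qquad\ell=\lfloor(1-2\tau)T\rfloor,\qquad m=\Big\lfloor\frac{\tau T}{2(J+1)}\Big\rfloor,$$
and returns the resulting weights $\theta$. In total, it draws at most $T$ panels.

**Convergence bounds.** We can now prove our main result.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds for every sortition instance, every target $\pi\in\mathbb R^n$, and every $T\ge Cn\log^4T$. The distribution $\lambda_\theta$ returned by AnchoredMaxEntropy has maximum entropy subject to its own selection probabilities, and*
$$\mathbb E\|\pi_\theta-\bar\pi\|^2\le\frac{V(\bar\pi)}{T}+\frac{Ck}{T}\left(\frac{n\log^4T}{T}\right)^{1/6}.$$

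*Proof.* The first claim holds for every $\theta$. For the second, taking $C$ large makes $T$ large and $\tau$ smaller than any given constant. Note that $\tau\ge T^{-1/6}$, $\beta\le\gamma\le k$, $J+1=O(L)$, and $m=\Omega(\tau T/L)$. It follows that $r/(nL)=\Omega(L^3/\tau^5)$ and $\gamma m/k=\Omega(L^2/\tau^2)$, so Propositions 4.1 and 3.2 both apply.

Any two points of $\mathcal M$ have squared distance at most $2k$. A failure of the anchor therefore contributes at most $6kT^{-3}=O(k\tau/T)$ to the error. From now on, fix an anchor with
$$\Delta(\hat\theta)\le\varepsilon:=C_1nL/r=O(\tau^5/L^3).$$

Let $z=z(q,\gamma)$. Up to an additive constant, $F_{q,\gamma}$ equals $\Delta+\frac{\gamma-\beta}{2}\|\cdot-\hat\theta\|^2$. The gap in Proposition 3.2 is thus
$$0\le\delta=\Delta(\hat\theta)-\Delta(z)-\tfrac{\gamma-\beta}2\|z-\hat\theta\|^2.$$
This shows that $\delta\le\varepsilon$ and $\Delta(z)\le\varepsilon$. By (1), we get $\gamma\|z-\hat\theta\|^2\le2\varepsilon$ and $\beta\|z-\theta^\circ\|^2\le2\varepsilon$. Subtracting the optimality conditions of $z$ and $\theta^\circ$ now gives
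$$\|\pi_z-\pi_{\theta^\circ}\|=\big\|\beta(z-\theta^\circ)+(\gamma-\beta)(z-\hat\theta)\big\|\le2\sqrt{2\gamma\varepsilon}=O\big(\tau\sqrt{k/T}\big).$$
By Lemma 2.1(c) and $\log|\mathcal P|\le n\le T$, we also have $\|\pi_{\theta^\circ}-\bar\pi\|\le1/T$.

Both $\delta$ and $k/(\gamma\ell)$ are $O(\tau^3/L^3)$. The second term in Proposition 3.2 is therefore
$$O\left(L\sqrt{\frac{kL}{\tau T}}\sqrt{\frac{\tau^3}{L^3}}\right)=O\big(\tau\sqrt{k/T}\big).$$
For the first term, (1) implies $\|\pi_{\hat\theta}-\pi_{\theta^\circ}\|\le\sqrt{2k\varepsilon}$. Since $V$ is $2\sqrt k$-Lipschitz on $\mathcal M$, we obtain $V(\pi_{\hat\theta})\le V(\bar\pi)+O(k\tau)$. Altogether,
$$\operatorname{rms}(\pi_\theta-\bar\pi)\le\sqrt{\frac{V(\bar\pi)+O(k\tau)}{\lfloor(1-2\tau)T\rfloor}}+O\big(\tau\sqrt{k/T}\big).$$
Squaring, and using $V(\bar\pi)\le k$, gives $V(\bar\pi)/T+O(k\tau/T)$. $\square$

**A first-order variant.** Proposition 3.2 does not depend on how the anchor was found. If we find it by accelerated gradient steps, we lose the sharp constant, but the required budget depends only logarithmically on the pool size.

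We use the following result of Ghadimi and Lan [9]. Consider a $\mu$-strongly convex, $M$-smooth function with unbiased stochastic gradients of variance at most $\sigma^2$, and a starting point whose gap is at most a known $\Delta_0$. Their multistage accelerated method reaches expected gap $\varepsilon$ after
$$O\Big(\sqrt{M/\mu}\,\max\{1,\log(\Delta_0/\varepsilon)\}+\sigma^2/(\mu\varepsilon)\Big)$$
gradient steps.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for every instance, every target $\pi\in\mathbb R^n$, and every $T\ge Ck\log n\log^4T$, one can draw at most $T$ panels, perform $O(nT)$ further arithmetic operations, and find $\theta$ with*
$$\mathbb E\|\pi_\theta-\bar\pi\|^2\le\frac{Ck\log^3(2k\log(nT))}{T}.$$

*Proof.* Let $\beta_j=2^j/(T\log n)$, and let $I$ be the first index with $\beta_I\ge kL^3/T$. Then, $I\ge1$, $\beta_I\le k$, and $I=O(\log(2k\log(nT)))=O(L)$. Set $m'=\lfloor T/(2I+2)\rfloor$ and $p_0=\pi$.

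For $j=0,\dots,I$, apply the method of [9] to $F_{p_j,\beta_j}$. Use one panel per gradient, so that $\sigma^2\le k$, and start from $p_j/\beta_j$. The gradient at this point has norm at most $\sqrt k$, so the initial gap is at most $k/(2\beta_j)$. We have $\sqrt{k/\beta_0}\,L\le T/(\sqrt C L)$ and $m'=\Omega(T/L)$. For large $C$, it therefore takes at most $m'$ panels to find a point $v_j$ with expected gap $O(k/(\beta_jm'))$. Set $p_{j+1}=p_j+\beta_jv_j$.

Let $y_j=z(p_j,\beta_j)$. By (1), $\operatorname{rms}(\beta_j(v_j-y_j))=O(\sqrt{k/m'})$. Lemma 2.1(b) and (c), together with $\log|\mathcal P|\le k\log n$, yield
$$\operatorname{rms}(\pi_{y_I}-\bar\pi)\le\sqrt{k/T}+O\big(I\sqrt{k/m'}\big)=O\big(\sqrt{kI^3/T}\big).$$

Finally, run Refine with anchor $v_I$, $q=p_I$, $\gamma=\beta_I$, $\ell=\lfloor T/4\rfloor$, and $m=\lfloor T/(8J+8)\rfloor$. Here, $J=O(L)$ and $\gamma m=\Omega(kL^2)\ge49k$. Both $\mathbb E\delta$ and $k/(\gamma\ell)$ are $O(I/L^3)$. Proposition 3.2 then gives $\operatorname{rms}(\pi_\theta-\pi_{y_I})=O(\sqrt{kI/T})$, and the claim follows by the triangle inequality. $\square$

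**Discussion of running time.** Refine takes $O(n)$ arithmetic operations per panel. The anchor of Proposition 4.1 requires approximate centroids of log-concave densities, which take randomized polynomial time (Appendix A). As in [3], our bounds ignore numerical precision and the sampler's own running time, which may depend on the weights.

## 5 Optimality of the Rate

We now show that the leading constant of Theorem 4.2 is the best possible in the worst case. Call an algorithm *sampling-based* if it knows $n$, $k$, and the target, but learns about $\mathcal P$ only from the sampler. It may choose its queries adaptively and compute for as long as it likes, and it must output log-weights $\theta$. FairMaxEntropy and both of our algorithms are of this kind.

**Theorem 5.1.** *For every $\kappa\in(0,1)$, there is a constant $C_\kappa$ with the following property. Suppose that $k\ge3$ and $C_\kappa k^2\le T\le\binom nk/C_\kappa$. For every sampling-based algorithm that draws at most $T$ panels, there are an instance and a target $\pi\in\operatorname{ri}(\mathcal M)$ such that*
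$$\mathbb E\|\pi_\theta-\pi\|^2\ge(1-\kappa)\,\frac{k(1-k/n)}{T}.$$

We defer the proof to Appendix B. It hides a small bias in a random set of panels, which the algorithm has to estimate in order to cancel it. Some upper limit on $T$ is necessary, since an algorithm with a large enough budget sees every panel.

Together, Theorems 4.2 and 5.1 determine the optimal error.

**Corollary 5.2.** *Suppose that $3\le k\le n/2$ and $k^2+n\log^4T\ll T\ll\binom nk$. The smallest worst-case value of $\mathbb E\|\pi_\theta-\bar\pi\|^2$ achievable by a sampling-based algorithm with $T$ panels is $(1+o(1))\,k(1-k/n)/T$.*

## 6 Conclusion

A maximum-entropy lottery can be fitted to any target about as accurately as its selection probabilities can be measured. This holds regardless of how the target sits in the feasible polytope, once the number of samples exceeds the pool size by a polylogarithmic factor.

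Our lower bound uses instances with very many features. It leaves room for algorithms that exploit a short list of quotas directly. We have also not optimized lower-order terms or tested the algorithms on real assemblies. The swap estimator seems the easiest part to try in practice, since it needs nothing beyond the existing sampler.

# Appendix

## A Deferred Details for AnchoredMaxEntropy

### A.1 The Anchor Procedure

We use standard facts about log-concave densities [14, Section 5]. They are preserved under nonzero linear functionals and independent sums. If a real random variable $S$ has such a density, then $\Pr[S\ge\mathbb ES]\ge1/e$ (Grünbaum's inequality), and the density is at most $1/\operatorname{sd}(S)$.

Define the decreasing, log-concave function $\psi(s)=8/(7+e^s)$.

**Lemma A.1.** *If $S$ has a log-concave density and $|\mathbb ES|\le\zeta\operatorname{sd}(S)$, then $\mathbb E\psi(S)\le1+2\zeta$.*

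*Proof.* Suppose first that $\mathbb ES=0$, and let $U$ be an independent standard exponential variable. The sum $S/2+U$ is log-concave with mean one, so
$$1/e\le\Pr[S/2+U\ge1]=\mathbb E\min\{1,e^{S/2-1}\}.$$
Hence, $Y=\min\{e,e^{S/2}\}$ satisfies $\mathbb EY\ge1$. For $0\le y\le3$, we have $(5-y)(7+y^2)-32=(3-y)(y-1)^2\ge0$. Thus,
$$\psi(S)\le\frac8{7+Y^2}\le\frac{5-Y}4,$$
and $\mathbb E\psi(S)\le1$.

Shifting $S$ by $a$ changes $\mathbb E\psi(S)$ by at most $|a|\int|\psi'|/\operatorname{sd}(S)=8|a|/(7\operatorname{sd}(S))$. This gives the general case. $\square$

Let $f$ be a log-concave function, and draw $\vartheta$ with density proportional to $f$. We call $c$ a *center* of $f$ if
$$|\mathbb E\langle v,\vartheta-c\rangle|\le\operatorname{sd}(\langle v,\vartheta\rangle)/T\quad\text{for all }v.$$
The centroid is a center. Let $K$ be the cube $T^3(\pi-[0,1]^n)$. The procedure is as follows.

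1. Let $f_1$ be the indicator function of $K$.
2. For $t=1,\dots,2r$, choose a center $\theta_t$ of $f_t$ and draw $x_t\sim\lambda_{\theta_t}$. Set
$$g_t=x_t-\pi+\beta\theta_t,\qquad f_{t+1}(\theta)=f_t(\theta)\,\psi(\langle\theta-\theta_t,g_t\rangle).$$
3. For $s\le r<t$, say that round $s$ *supports* round $t$ if $\langle\theta_t-\theta_s,g_t\rangle\le\log4$. *Keep* each round $t>r$ that has at least $r/2$ supporters.
4. Return the average $\hat\theta$ of the kept points $\theta_t$, or zero if there are none.

Every $f_t$ is log-concave. By Markov's inequality, the mean of $nT^8$ independent draws from $f_t$ is a center except with probability $T^{-6}$. Such draws can be generated in time polynomial in $n$ and $T$, to any inverse-polynomial total variation error [13], and they use no panels. An additional failure probability of $O(T^{-2})$ does not affect Theorem 4.2.

### A.2 Proof of Proposition 4.1

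Write $\Delta_t=\Delta(\theta_t)$, $a_t=1-e^{-\Delta_t}$, and $A=\sum_{t\le2r}a_t$. Let $\mathbb E_t$ and $\Pr_t$ condition on everything before $x_t$ is drawn. For every $\theta$ determined by then, the definition of $\Lambda$ gives
$$\mathbb E_t\,e^{\langle\theta-\theta_t,g_t\rangle}=\exp\Big(\Delta(\theta)-\Delta_t-\tfrac\beta2\|\theta-\theta_t\|^2\Big).\tag{4}$$

**Most rounds have a small gap.** The cube $K$ contains $\theta^\circ=T^3(\pi-\pi_{\theta^\circ})$. On $K$, the gradient of $\Delta$ lies in $[-1,1]^n$, so $\Delta\le nT^3\le T^4$ there. By convexity, $\Delta\le1/T$ on $B=\theta^\circ+T^{-5}(K-\theta^\circ)$. By (4), every $\theta\in B$ satisfies
$$\mathbb E_t\frac{f_t(\theta)}{f_{t+1}(\theta)}\le\frac{7+e^{1/T-\Delta_t}}8\le e^{1/T-a_t/8}.$$
Iterating gives $\mathbb E[e^{A/8}/f_{2r+1}(\theta)]\le e^{1/2}$.

On the other hand, Lemma A.1 implies that $\int f_{2r+1}\le(1+2/T)^{2r}\operatorname{vol}K\le e\operatorname{vol}K$. By Jensen's inequality, the average of $1/f_{2r+1}$ over $B$ is thus at least $\operatorname{vol}B/(e\operatorname{vol}K)=T^{-5n}/e$. Averaging the previous bound over $B$ yields $\mathbb Ee^{A/8}\le e^{3/2}T^{5n}$. With probability at least $1-T^{-3}$, we therefore have
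$$A\le80nL.\tag{5}$$

Call round $t$ *good* if $\Delta_t\le c_0:=1/250$. For large $C_1$, (5) implies that at most $r/10$ rounds are not good.

**Which rounds are kept.** Condition on the first $r$ rounds, and suppose that at most $r/10$ of them are not good. For $s\le r<t$, let $Y=e^{\langle\theta_s-\theta_t,g_t\rangle/2}$, so that $s$ supports $t$ exactly if $Y\ge1/2$. Let $I_t$ indicate that round $t$ is kept.

If $s$ is good, then (4) gives $\mathbb E_tY^2\le e^{c_0-\Delta_t}$. So $s$ supports $t$ with probability at most $4e^{c_0-\Delta_t}$. A kept round needs at least $0.4r$ good supporters, and Markov's inequality gives
$$\Pr\nolimits_t[I_t=1]\le11e^{-\Delta_t}.\tag{6}$$

If $s$ and $t$ are both good, then $\frac\beta8\|\theta_s-\theta_t\|^2\le c_0$ by (1). Applying (4) to their midpoint gives $\mathbb E_tY\ge e^{-2c_0}$. Hence,
$$\mathbb E_t(Y-1)^2\le e^{c_0}-2e^{-2c_0}+1\le6c_0,$$
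and $s$ fails to support $t$ with probability at most $24c_0<0.1$. In expectation, at most $0.2r$ rounds fail to support a good round $t$. Therefore,
$$\Pr\nolimits_t[I_t=1]\ge0.6\quad\text{if $t$ is good}.\tag{7}$$

**Averaging.** By (6), $\mathbb E_te^{I_t\Delta_t/2}\le1+11a_t\le e^{11a_t}$. By (7), $\mathbb E_te^{-I_t}\le e^{-0.3}$ for good $t$. Apply Markov's inequality to the two resulting supermartingales. Except with probability $2T^{-3}$,
$$\sum_{t>r}I_t\Delta_t\le22A+6L\qquad\text{and}\qquad\sum_{t>r}I_t\ge0.3\,\#\{t>r:t\text{ is good}\}-3L.$$
Under (5), the first sum is at most $1800nL$ and the second is at least $r/4$. By convexity, $\Delta(\hat\theta)\le7200nL/r$. $\square$

## B Deferred Details for Optimality of the Rate

We prove Theorem 5.1. Let $\epsilon$ be a sufficiently small constant multiple of $\kappa$. We may assume that
$$n^2/\epsilon^3\le T\le\epsilon^5\tbinom nk.\tag{8}$$
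The right inequality holds for large $C_\kappa$. If the left one fails, we use only $n'=\lfloor\sqrt{\epsilon^3T}\rfloor$ pool members; the others appear in no panel and have target zero. For large $C_\kappa$, we have $k/n'\le\epsilon$ and $\binom{n'}k\ge\binom{n'}3\ge T/\epsilon^5$. So (8) holds for $n'$, and $k(1-k/n')\ge(1-\epsilon)k$.

**The random instance.** Every nonempty family of $k$-sets is the set of panels of some instance. To exclude a set, add a binary feature indicating membership in it, with upper quota $k-1$.

Let $\mathcal X$ be the family of all $k$-sets, and set
$$\pi=\tfrac kn\mathbf 1,\qquad V=k(1-k/n),\qquad d=n-1,\qquad\sigma=V/d,\qquad R=\epsilon/\sqrt V.$$
The vectors $y_x=x-\pi$ lie in $U=\mathbf 1^\perp$ and satisfy $\|y_x\|^2=V$. For uniform $x\in\mathcal X$, they have mean zero and, by symmetry, covariance $\sigma I$ on $U$. Adding a multiple of $\mathbf 1$ to $\theta$ does not change $\lambda_\theta$, so we take $\theta\in U$.

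In an orthonormal basis of $U$, draw the coordinates of $\alpha$ independently with density $\frac{15}{16a}(1-s^2/a^2)^2$ on $[-a,a]$, where $a=R/(2\sqrt d)$. Then, $\alpha$ lies in a centered cube $Q$ of diameter $R$. The trace of this prior's Fisher information is
$$10d/a^2=40d^2V/\epsilon^2\le40\epsilon VT.$$
Given $\alpha$, include each $x\in\mathcal X$ in $\mathcal P$ independently with probability $p_x=\epsilon e^{\langle\alpha,y_x\rangle}\in[\epsilon/2,2\epsilon]$. Let $b_x$ indicate its inclusion.

**The algorithm learns little about $\alpha$.** We simulate a call to the sampler at $\theta$ by proposing sets $x\in\mathcal X$, with probability proportional to $e^{\langle\theta,x\rangle}$, until one belongs to $\mathcal P$. If all sets turn out to be excluded, we stop with output zero. Record the bit $b_x$ when $x$ is first proposed. Given the random choices of the algorithm and the simulation, the run is a decision tree that reads distinct bits and sees at most $T$ ones.

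The gradient in $\alpha$ of the log-likelihood of the bits read is
$$\sum_{x\text{ read}}\frac{b_x-p_x}{1-p_x}\,y_x.$$
This is a sum of martingale differences, so its second moment is
$$V\,\mathbb E\sum_{x\text{ read}}\frac{p_x}{1-p_x}\le\frac V{1-2\epsilon}\,\mathbb E\sum_{x\text{ read}}b_x\le\frac{VT}{1-2\epsilon}.$$

Let $W$ be the gradient in $\alpha$ of the logarithm of prior times likelihood. The likelihood term has mean zero given $\alpha$, so $\mathbb E\|W\|^2\le(1+O(\epsilon))VT$. Let $\hat\alpha$ be the projection of $-\theta$ onto $Q$, where $\theta$ is the algorithm's output. The prior vanishes on the boundary of $Q$, so integration by parts gives $\mathbb E\langle\hat\alpha-\alpha,W\rangle=d$. By Cauchy–Schwarz, we obtain the van Trees bound
$$\operatorname{rms}(\hat\alpha-\alpha)\ge(1-O(\epsilon))\,\frac d{\sqrt{VT}}.\tag{9}$$

**Accurate weights reveal $\alpha$.** Under $\lambda_{-\alpha}$, a set $x$ has mass proportional to $b_x/p_x$. Define
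$$(Z_0,Z_1,Z_2)=\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\frac{b_x}{p_x}\,\big(1,\;y_x,\;y_xy_x^\top\big).$$
Given $\alpha$, these have means $1$, $0$, and $\sigma I$ on $U$. Their total variances are at most $\nu$, $\nu V$, and $\nu V^2$, where $\nu=2/(\epsilon|\mathcal X|)\le2\epsilon^4/T$. Let $\mathcal G$ be the event that
$$|Z_0-1|\le\epsilon,\qquad\|Z_1\|\le\epsilon\sigma R,\qquad\|Z_2-\sigma I\|_F\le\epsilon\sigma.$$
By Chebyshev's inequality, $\Pr[\mathcal G^c]\le3\nu d^2/\epsilon^4$.

On $\mathcal G$, the set $\mathcal P$ is nonempty and $\pi_{-\alpha}-\pi=Z_1/Z_0$. The covariance of $\lambda_{-\alpha}$ is $Z_2/Z_0-Z_1Z_1^\top/Z_0^2$, which is at least $(1-O(\epsilon))\sigma I$ on $U$. Moving the log-weights by at most $R$ multiplies each panel's mass by at least $e^{-2\epsilon}$. Thus, within distance $R$ of $-\alpha$, the Hessian of $\Lambda$ on $U$ is at least $\sigma'I$, for some $\sigma'=(1-O(\epsilon))\sigma\le\sigma$.

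Integrate the Hessian along the ray from $-\alpha$ to any $\theta\in U\setminus\{-\alpha\}$, using convexity beyond distance $R$. This gives
$$\Big\langle\frac{\theta+\alpha}{\|\theta+\alpha\|},\,\pi_\theta-\pi\Big\rangle\ge\sigma'\min\{\|\theta+\alpha\|,R\}-2\|Z_1\|.\tag{10}$$
The right side is positive when $\|\theta+\alpha\|=R$. Hence, $\Lambda(\theta)-\langle\theta,\pi\rangle$ has a minimizer on $U$. Its distribution has full support and mean $\pi$, so $\pi\in\operatorname{ri}(\mathcal M)$ on $\mathcal G$.

Since $\|\hat\alpha-\alpha\|\le\min\{\|\theta+\alpha\|,R\}$, inequality (10) implies that, on all outcomes,
$$\sigma'\|\hat\alpha-\alpha\|\le\mathbb 1_{\mathcal G}\|\pi_\theta-\pi\|+2\|Z_1\|+\sigma R\,\mathbb 1_{\mathcal G^c}.$$
The last two terms have root mean square at most $2\sqrt{\nu V}$ and $\sqrt{3\nu V}/\epsilon$. Both are $O(\epsilon)\sqrt{V/T}$. Combining this with (9) yields
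$$\mathbb E\big[\mathbb 1_{\mathcal G}\|\pi_\theta-\pi\|^2\big]\ge(1-O(\epsilon))\,\frac VT.$$
The event $\mathcal G$ depends only on $(\alpha,\mathcal P)$. Some pair in $\mathcal G$ therefore has at least this conditional mean squared error, and its set $\mathcal P$ is the required instance. $\square$
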